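# A short convergence proof for the distributed proximal augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the primal-dual gradient flow that Hassan-Moghaddam and Jovanović proposed for minimizing, over a network, the sum of a continuously differentiable convex function and a proper, lower semicontinuous, convex regularizer. Assuming that a minimizer exists, we give a short proof that the set of optimal primal-dual points is globally asymptotically stable and that every trajectory converges to one of these points. The proof rests on one observation: the proximal augmented Lagrangian, plus a multiple of the squared distance to a solution, decreases at a rate no smaller than the squared speed of the flow. No invariance principle, analysis of invariant sets, or Lipschitz continuity of the gradient is needed. Under the same assumptions, the norm of the gradient of the proximal augmented Lagrangian decays as $o(1/\sqrt{t})$.**

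***Index Terms*—Arrow-Hurwicz-Uzawa dynamics, consensus, global asymptotic stability, nonsmooth convex optimization, primal-dual method, proximal augmented Lagrangian.**

## I. Introduction

We consider convex problems in which networked agents jointly minimize a smooth cost and a nonsmooth regularizer. The proximal augmented Lagrangian of Dhingra, Khong, and Jovanović [1] turns such a problem into a continuously differentiable saddle point problem, to which the Arrow-Hurwicz-Uzawa gradient flow [2] applies. Hassan-Moghaddam and Jovanović [3] developed a distributed version of this flow. Their main result, [3, Proposition 1], is its global asymptotic stability when the smooth term is only convex and continuously differentiable.

The difficulty is that the distance to a solution, although nonincreasing, can have zero derivative away from equilibria. In [3], this is handled by LaSalle's invariance principle and an analysis of the resulting invariant set. The shortest earlier proof known to us, that of [1, Theorem 2], follows the same plan and assumes a Lipschitz continuous gradient. The multi-block result [4, Theorem 1], which includes convergence to a point, also makes this assumption. Recent treatments of related flows continue to use invariance arguments [5], [6], while the strict Lyapunov function of [7] requires strong convexity.

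Our proof replaces the invariance argument with one application of the chain rule. The squared distance to a solution dissipates the squared *dual* speed. The Lagrangian dissipates the squared *primal* speed and gains the squared dual speed. A weighted sum of the two therefore dissipates both, and convergence follows by compactness.

The ingredients have precedents. The distance estimate is a two-trajectory version of [1, eq. (13)], and we derive it in full. Adding two functions whose derivatives compensate each other is a device in the tradition of Matrosov; Saoud [8] formulates it abstractly and applies it to a primal-dual flow for equality-constrained problems. The augmented Lagrangian serves as a potential for the alternating direction method of multipliers in [9]. Together with the dual function, it also enters the Lyapunov function used in [4] to prove exponential stability under additional assumptions. Our last step is the classical Fejér monotonicity argument [10, Ch. 5]. What we contribute is the combination (12) below and the resulting proof, which to our knowledge have not appeared before.

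Section II states the problem and the textbook facts that we use. Section III recalls the proximal augmented Lagrangian. Section IV contains the convergence proof and a rate estimate. Section V compares the proof with earlier ones, and Section VI concludes.

## II. Problem formulation

The problem of interest is

$$\underset{x\,\in\,\mathbb{R}^m}{\text{minimize}} \quad \sum_{i=1}^{n} f_i(x) \,+\, g(x). \tag{1}$$

### A. Consensus form

Following [3], give agent $i$ a copy $x_i$ of $x$, and set $X := [\,x_1 \,\cdots\, x_n\,] \in \mathbb{R}^{m\times n}$ and $f(X) := \sum_i f_i(x_i)$. Let $T \in \mathbb{R}^{n\times q}$ be the incidence matrix of a connected graph with $q$ edges, such as the path used in [3], and let $\mathrm{e}_n$ be the last coordinate vector in $\mathbb{R}^n$. Since $XT = 0$ exactly when all columns of $X$ agree, (1) is equivalent to

$$\begin{array}{ll} \underset{X,\,z}{\text{minimize}} & f(X) \,+\, g(z) \\ \text{subject to} & XT = 0, \quad X\mathrm{e}_n - z = 0. \end{array} \tag{2}$$

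We work under the assumption of [3]. Separability of $f$ will not be used.

*Assumption 1:* The function $f\colon \mathbb{R}^{m\times n} \to \mathbb{R}$ is convex and of class $C^1$. The function $g\colon \mathbb{R}^m \to \mathbb{R}\cup\{+\infty\}$ is convex, proper, and lower semicontinuous.

### B. Background

Vectors, matrices, and tuples of these carry the Euclidean (Frobenius) inner product and norm.

*1) Proximal operators:* For $\mu > 0$, the function $z \mapsto g(z) + \frac{1}{2\mu}\|z - v\|^2$ has a unique minimizer $\mathbf{prox}_{\mu g}(v)$, characterized by

$$z = \mathbf{prox}_{\mu g}(v) \iff \tfrac{1}{\mu}(v - z) \in \partial g(z). \tag{3}$$

The minimum value is the Moreau envelope $M_{\mu g}(v)$. It is a $C^1$ function of $v$, with

$$\nabla M_{\mu g}(v) = \tfrac{1}{\mu}\big(v - \mathbf{prox}_{\mu g}(v)\big); \tag{4}$$

see [10, Chs. 12 and 16].

*2) Monotonicity:* If $p \in \partial g(z)$ and $p' \in \partial g(z')$, then $\langle z - z', p - p'\rangle \ge 0$, by adding the two subgradient inequalities. The same holds for $\nabla f$.

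*3) Existence of solutions:* A differential equation $\dot w = F(w)$, with $F$ continuous on a finite-dimensional space, has a maximal forward $C^1$ solution from every initial point. A bounded maximal solution is defined for all $t \ge 0$ [11, Ch. II].

## III. Proximal augmented Lagrangian

Fix $\mu_1, \mu_2 > 0$. Let $\lambda \in \mathbb{R}^m$ and $Y \in \mathbb{R}^{m\times q}$ be the multipliers for (2), and write $w := (X, \lambda, Y)$. The proximal augmented Lagrangian of [3] is the $C^1$ function

$$\mathcal{L}(w) := f(X) + M_{\mu_1 g}(X\mathrm{e}_n + \mu_1\lambda) - \tfrac{\mu_1}{2}\|\lambda\|^2 + \langle Y, XT\rangle + \tfrac{1}{2\mu_2}\|XT\|^2. \tag{5}$$

We express its gradient through the two constraint residuals,

$$r := X\mathrm{e}_n - \mathbf{prox}_{\mu_1 g}(X\mathrm{e}_n + \mu_1\lambda), \qquad S := XT. \tag{6}$$

By (3) and (4),

$$\nabla M_{\mu_1 g}(X\mathrm{e}_n + \mu_1\lambda) \,=\, \lambda + r/\mu_1 \,\in\, \partial g(X\mathrm{e}_n - r). \tag{7}$$

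## IV. Arrow-Hurwicz-Uzawa gradient flow

In this notation, the dynamics [3, eq. (15)] read

$$\begin{aligned} \dot X &= -\nabla_X \mathcal{L} = -\nabla f(X) - (\lambda + r/\mu_1)\,\mathrm{e}_n^T - (Y + S/\mu_2)\,T^T \\ \dot\lambda &= +\nabla_\lambda \mathcal{L} = r \\ \dot Y &= +\nabla_Y \mathcal{L} = S. \end{aligned} \tag{8}$$

We abbreviate (8) as $\dot w = F(w)$. The vector field $F$ is continuous.

### A. Asymptotic convergence

Let $\Omega$ be the set of optimal primal-dual points of (2). After eliminating $z = X\mathrm{e}_n$, these are the solutions of the optimality conditions

$$\nabla f(X) + \lambda\,\mathrm{e}_n^T + YT^T = 0, \qquad \lambda \in \partial g(X\mathrm{e}_n), \qquad XT = 0. \tag{9}$$

By (3), the last two conditions say that $r = 0$ and $S = 0$. Given these, the first says that $\nabla_X\mathcal{L} = 0$. Hence $\Omega$ is exactly the set of zeros of $F$.

*Proposition 1:* Suppose that Assumption 1 holds and that $\Omega$ is nonempty. From every initial condition, (8) has a unique solution on $[0,\infty)$. The distance from this solution to each point of $\Omega$ is nonincreasing, and the solution converges to a point of $\Omega$. In particular, every point of $\Omega$ is Lyapunov stable and $\Omega$ is globally asymptotically stable.

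*Proof:* Fix $w^\star \in \Omega$ and let $\mu := \max\{\mu_1, \mu_2\}$.

*Step 1: Distances do not increase.* Let $w$ and $w'$ be two solutions, and mark differences by a tilde: $\tilde X := X - X'$, $\tilde r := r - r'$, and so on. From (8) and $\tilde X T = \tilde S$,

$$\begin{aligned} \tfrac12 \tfrac{\mathrm{d}}{\mathrm{d}t}\|\tilde w\|^2 \,=\,& -\langle \tilde X, \nabla f(X) - \nabla f(X')\rangle - \langle \tilde X\mathrm{e}_n, \tilde\lambda + \tilde r/\mu_1\rangle - \langle \tilde S, \tilde Y + \tilde S/\mu_2\rangle + \langle\tilde\lambda, \tilde r\rangle + \langle \tilde Y, \tilde S\rangle \\ \,=\,& -\langle \tilde X, \nabla f(X) - \nabla f(X')\rangle - \langle \tilde X\mathrm{e}_n - \tilde r, \tilde\lambda + \tilde r/\mu_1\rangle - \|\tilde r\|^2/\mu_1 - \|\tilde S\|^2/\mu_2. \end{aligned}$$

Both inner products in the last line are nonnegative: the first by monotonicity of $\nabla f$, and the second by (7) and monotonicity of $\partial g$. Therefore

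$$\mu\,\tfrac{\mathrm{d}}{\mathrm{d}t}\|w - w'\|^2 \,\le\, -2\|\tilde r\|^2 - 2\|\tilde S\|^2. \tag{10}$$

Thus solutions are unique. Every point of $\Omega$ is a constant solution, so the distance to it is nonincreasing. In particular, solutions are bounded and exist for all $t \ge 0$.

*Step 2: Add the Lagrangian.* By the chain rule and (8),

$$\tfrac{\mathrm{d}}{\mathrm{d}t}\,\mathcal{L}(w) \,=\, -\|\dot X\|^2 + \|\dot\lambda\|^2 + \|\dot Y\|^2. \tag{11}$$

Take $w' \equiv w^\star$ in (10), so that $\tilde r = \dot\lambda$ and $\tilde S = \dot Y$, and add (11). The function $W(w) := \mathcal{L}(w) + \mu\|w - w^\star\|^2$ then satisfies

$$\tfrac{\mathrm{d}}{\mathrm{d}t}\,W(w) \,\le\, -\|\dot X\|^2 - \|\dot\lambda\|^2 - \|\dot Y\|^2 \,=\, -\|F(w)\|^2. \tag{12}$$

*Step 3: Convergence.* The closure $K$ of $\{w(t) : t \ge 0\}$ is compact, so $\|F\|^2$ attains its minimum $c$ over $K$ at some point $\bar w$. By (12), $W(w(t)) \le W(w(0)) - ct$ for all $t \ge 0$. The continuous function $W$ is bounded on $K$, so $c = 0$, that is, $\bar w \in \Omega$. By Step 1, $\|w(t) - \bar w\|$ is nonincreasing. Its infimum is zero because $\bar w \in K$. Hence $w(t) \to \bar w$. ■

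The next two remarks relate this statement to the one in [3]. They are not needed for the proof.

*Remark 1 (Optimal points):* The existence of an optimal primal-dual point is presupposed in [3]. It amounts to the existence of a minimizer. Indeed, if $w^\star \in \Omega$ and $(X,z)$ is feasible for (2), then convexity and (9) give

$$f(X) + g(z) - f(X^\star) - g(X^\star\mathrm{e}_n) \,\ge\, \langle \nabla f(X^\star) + \lambda^\star\mathrm{e}_n^T, X - X^\star\rangle \,=\, -\langle Y^\star, (X - X^\star)T\rangle \,=\, 0.$$

So $(X^\star, X^\star\mathrm{e}_n)$ solves (2), and each column of $X^\star$ solves (1).

Conversely, let $\mathbf{1}$ be the all-ones vector, let $x^\star$ minimize $f(x\mathbf{1}^T) + g(x)$, and put $X^\star := x^\star\mathbf{1}^T$. First-order optimality gives $\lambda^\star := -\nabla f(X^\star)\mathbf{1} \in \partial g(x^\star)$. The rows of $\nabla f(X^\star) + \lambda^\star\mathrm{e}_n^T$ are orthogonal to $\mathbf{1}$. Since the graph is connected, they lie in the range of $T$, which provides a $Y^\star$ satisfying (9).

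*Remark 2 (Stability):* Assumption 1 allows a continuum of equilibria, for example when $f = 0$ and $g = 0$. Asymptotic stability must therefore refer to the set $\Omega$. When $\Omega$ is a single point, Proposition 1 gives global asymptotic stability of that point. In general, by (10), $\operatorname{dist}(w(t),\Omega)$ is nonincreasing in $t$ and $1$-Lipschitz in $w(0)$. By Dini's theorem, it tends to zero uniformly over bounded sets of initial conditions.

### B. Convergence rate

Inequality (12) also bounds the residual $\|\nabla\mathcal{L}\| = \|F\|$, which vanishes exactly on $\Omega$.

*Corollary 1:* Under the hypotheses of Proposition 1, let $p^\star$ be the optimal value of (2) and let $\mu := \max\{\mu_1,\mu_2\}$. Every solution of (8) satisfies

$$\|\nabla\mathcal{L}(w(t))\|^2 \,\le\, \frac{\mathcal{L}(w(0)) - p^\star + \mu\operatorname{dist}^2(w(0),\Omega)}{t}, \qquad t > 0, \tag{13}$$

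and $\|\nabla\mathcal{L}(w(t))\| = o(1/\sqrt{t})$ as $t \to \infty$.

*Proof:* At the limit $\bar w = (\bar X,\bar\lambda,\bar Y)$, both residuals (6) vanish. By (5) and Remark 1,

$$W(\bar w) \,\ge\, \mathcal{L}(\bar w) \,=\, f(\bar X) + g(\bar X\mathrm{e}_n) \,=\, p^\star.$$

Integrating (12) and taking the infimum over $w^\star \in \Omega$ shows that $\int_0^\infty\|\dot w\|^2\,\mathrm{d}s$ is at most the numerator in (13).

By (10), $\|w(t+h) - w(t)\|/h$ is nonincreasing in $t$ for each $h > 0$. Letting $h \to 0$ shows that $\|\dot w(t)\| = \|\nabla\mathcal{L}(w(t))\|$ is nonincreasing too. Hence $t\|\dot w(t)\|^2 \le \int_0^t\|\dot w\|^2\,\mathrm{d}s$, which gives (13). Likewise, $t\|\dot w(t)\|^2 \le 2\int_{t/2}^{t}\|\dot w\|^2\,\mathrm{d}s \to 0$. ■

## V. Comparison with earlier proofs

The proofs in [1] and [3] begin, as ours does, by differentiating a squared distance. To determine the sign of the derivative, [3] cites a lemma that represents increments of the proximal operator by a positive semidefinite matrix. The proof in [1] uses firm nonexpansiveness of that operator, which is equivalent to the monotonicity used in Step 1.

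The saving comes after this common step. Both earlier proofs go on to:

1. describe the set where the derivative vanishes, which includes deducing $\nabla f(X) = \nabla f(X^\star)$ there (in [1], from cocoercivity of a Lipschitz continuous gradient);
2. restrict the dynamics to that set and identify its largest invariant subset;
3. invoke LaSalle's principle, which in turn rests on the invariance of limit sets;
4. verify the optimality conditions on the invariant subset.

Here these four stages are replaced by the identity (11), the remark that equilibria satisfy (9), and the fact that a continuous function attains its minimum on a compact set. The two monotonicity terms in Step 1 are simply discarded, so their equality cases are never examined. The argument also yields uniqueness of solutions and convergence to a single point, neither of which is addressed in those two proofs.

## VI. Concluding remarks

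We have reproved the global asymptotic stability theorem of [3] under its original hypotheses: a convex $C^1$ cost, a proper, lower semicontinuous, convex regularizer, and the existence of a solution. The proof covers every connected graph and all positive $\mu_1$ and $\mu_2$. Its key step is to add the proximal augmented Lagrangian to the usual quadratic Lyapunov function, which removes the need for an invariance argument and gives a decay rate for the optimality residual.
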